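\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{MERGE: An Optimal Multiplier-Enumeration Extragradient Method for the Global Solution of Minimax Problems with Nonlinear Coupled Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MERGE, a multiplier-enumeration restarted extragradient method, computes global $\eps$-solutions of smooth minimax problems with coupled inequality constraints and a concave inner problem. We prove that its first-order oracle complexity is optimal. Suppose the outer variable has $r$ nonconvex directions, and there are $s$ separable (for example, linear) and $q$ nonseparable coupled constraints. Under an extended Mangasarian--Fromovitz constraint qualification and in unrestricted dimension, the complexity is $\Theta(\eps^{-1-q-(r+s)/2})$ in the concave setting and $\Theta(\eps^{-(1+q+r+s)/2})$ in the strongly concave setting. There are no logarithmic gaps, and the lower bounds hold for all randomized algorithms. In the concave setting, each linear coupled constraint therefore costs a factor $\eps^{-1/2}$, while each bilinear one costs $\eps^{-1}$. When the number of constraints is large, the complexity at each fixed accuracy is polynomial in that number, of degree $\Theta(\eps^{-2})$ and $\Theta(\eps^{-1})$ in the two settings.
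\end{abstract}

\section{Introduction}\label{sec:intro}
We study the global solution of the minimax problem with coupled constraints
\begin{equation}\label{P}
\Phi^*:=\min_{x\in\X}\Phi(x),\qquad
\Phi(x):=\max_{\substack{y\in\Y\\ c(x,y)\le0}}f(x,y).\tag{P}
\end{equation}
The sets $\X\subseteq\R^n$ and $\Y\subseteq\R^m$ are compact and convex. The functions $f$ and $c=(c_1,\dots,c_p)$ are smooth, with $f(x,\cdot)$ concave and each $c_i(x,\cdot)$ convex. A point $x\in\X$ is an \emph{$\eps$-solution} if $\Phi(x)\le\Phi^*+\eps$.

If $p=0$ and $f$ is convex in $x$, then \eqref{P} is a saddle-point problem, and an $\eps$-solution costs $\Theta(\eps^{-1})$ gradient evaluations \cite{Nem,OX}. The cost falls to $\mathcal O((\sigma\eps)^{-1/2})$ when $f$ is $\sigma$-strongly concave in $y$ \cite{Recapp,LanLi}. For nonconvex $f$, the optimal complexity of finding stationary points of $\Phi$ is studied in \cite{Pan}.

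Coupled constraints change the problem substantially. Tsaknakis et al.\ \cite{THZ} showed that \eqref{P} is NP-hard for linear constraints and a strongly convex--strongly concave objective. Most later complexity results concern stationary or KKT points. Dai et al.\ \cite{Dai} treated linear equality constraints. For nonlinear constraints, the FAL method of Lu and Mei \cite{LuMei} finds an $\eps$-KKT point in $\mathcal O(\eps^{-4}\log(1/\eps))$ evaluations. The single-loop method ALDER of Zhang et al.\ \cite{ALDER}, which is the starting point of this paper, needs $\mathcal O(\eps^{-4})$ evaluations, and $\mathcal O(\eps^{-7/2})$ under strong concavity. A KKT point, however, need not be even a local minimizer of $\Phi$ \cite{Cao}. For global solutions, Goktas and Greenwald \cite{GG} assume that $\Phi$ is convex, and Mitsos and Tsoukalas \cite{MT} give a finitely terminating method for generalized semi-infinite programs. We know of no earlier matching bounds on the cost of solving \eqref{P} globally when $\Phi$ is nonconvex.

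We determine this cost in terms of three integers. The first is the number $s$ of \emph{separable} constraints, $c_i(x,y)=a_i(x)+b_i(y)$. The second is the number $q=p-s$ of remaining constraints. The third is the number $r$ of directions in $x$ along which curvature must be added to make $f$ and all $-c_i$ convex. One can always take $r=n$. A convex--concave objective with linear constraints has $r=q=0$. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\caption{First-order complexity of \eqref{P}. The KKT and global criteria measure different errors. Here $\kappa=1/(\eps\max\{\sigma,\eps\})$. The last row assumes fixed $r$ and $p\ge2\kappa$.}\label{tab}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllll}
\hline
Method & Inner problem & Constraints & Complexity & Criterion\\ \hline
FAL \cite{LuMei} & Concave & Nonlinear & $\mathcal O(\eps^{-4}\log(1/\eps))$ & KKT\\
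ALDER \cite{ALDER} & Concave & Nonlinear & $\mathcal O(\eps^{-4})$ & KKT\\
ALDER \cite{ALDER} & Strongly concave & Nonlinear & $\mathcal O(\eps^{-7/2})$ & KKT\\ \hline
\textbf{MERGE} & Concave & Fixed $s,q$ & $\Theta(\eps^{-1-q-(r+s)/2})$ & Global\\
\textbf{MERGE} & Strongly concave & Fixed $s,q$ & $\Theta(\eps^{-(1+q+r+s)/2})$ & Global\\
\textbf{MERGE} & Either & Large $p$ & $(p/\kappa)^{\Theta(\kappa)}$ & Global\\ \hline
\end{tabular}
\end{table}

\textbf{Contributions.}
\begin{itemize}
\item For fixed $r,s,q$, the complexity of finding an $\eps$-solution is
\begin{equation}\label{main}
\Theta\bigl(\eps^{-(r+s)/2}\,\kappa^{(q+1)/2}\bigr),
\end{equation}
uniformly in the strong concavity modulus $\sigma\in[0,1]$ (Theorems~\ref{thm:few} and~\ref{thm:lowfew}). The upper bound is deterministic. The lower bound holds for randomized algorithms that know the constraints in full.
\item Nonlinear coupling is strictly harder than linear coupling. For a convex--concave objective and one coupled constraint, the complexity is $\Theta(\eps^{-3/2})$ if the constraint is linear and $\Theta(\eps^{-2})$ if it is bilinear. Strong concavity removes the difference.
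\item The exponential dependence on $p$ stops once $p$ exceeds $\kappa$. For fixed $r$ and fixed problem constants, MERGE is an additive approximation scheme whose cost is polynomial in $p$. The degree $\Theta(\kappa)$ is optimal, even for linear constraints (Theorems~\ref{thm:many} and~\ref{thm:lowmany}).
\end{itemize}

The upper bounds combine known ideas. Gridding a few nonconvex directions is due to Vavasis \cite{Vav}, and enumerating a budget multiplier appears in \cite{BS}. Sparsification by sampling is Maurey's method \cite{Pisier}; related approximation schemes are given in \cite{BdK,Barman}. Our inner solver is a variant of the catalyst schemes in \cite{Recapp,LanLi}, and its rate is not new. The main work lies in the lower bounds. They use the hidden-well principle \cite{NY}, robust zero-chains \cite{WS,CDHS} (see \cite{Pod} for a nonlinear saddle chain), and incoherent vectors built from polynomials \cite{DeVore}. The new step is a convex--concave chain that an affine function of $x$ can switch off. It makes the number of wells and the cost of exploring one well multiply, although all wells are encoded in a single objective.

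\textbf{Organization.}
MERGE is described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:upper}. The matching lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:conc} gives conclusions.

\textbf{Notation.}
Norms are Euclidean unless indicated. We write $\mathcal P_{\mathcal C}$ for the projection onto a convex set $\mathcal C$, $N_{\mathcal C}$ for its normal cone, and $[t]_+=\max\{t,0\}$. A function is $0$-strongly concave if it is concave. Throughout, $\eps\in(0,1]$ and
\[
\mu:=\max\{\sigma,\eps\},\qquad \kappa:=1/(\mu\eps).
\]

\section{A Multiplier-Enumeration Restarted Extragradient Method}\label{sec:method}
MERGE covers \eqref{P} by finitely many convex--concave majorants and solves each by restarted extragradient steps. The constant $L$ and the matrix $P\in\R^{r\times n}$ used below are specified in Assumption~\ref{ass}. Put $\Lambda:=2L^2$ and define the regularized Lagrangian
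\[
\mathcal L(x,y,\lambda):=f_\mu(x,y)-\langle\lambda,c(x,y)\rangle,\qquad
f_\mu(x,y):=f(x,y)-\tfrac{\mu-\sigma}{2}\|y\|^2 .
\]
Its nonconvexity in $(x,\lambda)$ has three sources, each with its own parameter.
\begin{itemize}
\item The nonconvex directions of $x$ are handled by $Q_u(x):=\frac L2\|Px-u\|^2$, with $u\in\R^r$.
\item The multiplier of a separable constraint remains a variable. Its product with a convex function $\alpha$ of $x$ is replaced by
\[
\Pi_w(\alpha,\lambda):=\tfrac14[\alpha+\lambda+w]_+^2-w\lambda,\qquad w\in\R .
\]
\item The multipliers of the other constraints are frozen at $\nu=(\nu_{s+1},\dots,\nu_p)\ge0$.
\end{itemize}
Fix $y^\circ\in\Y$ and normalize the separable constraints by $a_i(x)=c_i(x,y^\circ)$. For $z=(x,\lambda)$ in $\Z:=\X\times[0,\Lambda]^s$, the surrogate is
\begin{equation}\label{F}
\begin{split}
F_{u,w,\nu}(z,y):={}&f_\mu(x,y)+Q_u(x)
+\sum_{i\le s}\bigl[\Pi_{w_i}(Q_u(x)-a_i(x),\lambda_i)-\lambda_ib_i(y)\bigr]\\
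&+\sum_{i>s}\nu_i\bigl[Q_u(x)-c_i(x,y)\bigr].
\end{split}
\end{equation}
With $W:=\Lambda+(r+1)L$, the parameters $u$ and $w$ range over
\[
\mathcal U:=\sqrt\eps\,\mathbb Z^r\cap[-L,L]^r,\qquad
\mathcal W:=\sqrt\eps\,\mathbb Z^s\cap[-W,W]^s .
\]
There are two choices for the range $\mathcal V$ of $\nu$.
\begin{enumerate}[label=(\Roman*)]
\item For few constraints, $\mathcal V:=\kappa^{-1/2}\mathbb Z^q\cap[0,\Lambda+1]^q$.
\item For many constraints, treat all of them as nonseparable, so that $s=0$. Set $k:=\lceil\kappa\rceil$ and $\mathcal V:=\{\nu\in(\Lambda/k)\mathbb Z_+^p:\|\nu\|_1\le\Lambda\}$.
\end{enumerate}
In Algorithm~\ref{alg}, $\ell\ge1$ bounds the Lipschitz constants of all surrogate gradients, and $D\ge1$ bounds the diameters of $\Z$ and $\Y$.

\begin{algorithm}[ht]
\caption{MERGE}\label{alg}
\begin{algorithmic}
\For{$(u,w,\nu)\in\mathcal U\times\mathcal W\times\mathcal V$}
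\State $\hat z=\mathrm{REG}(F_{u,w,\nu},\Z,\Y,\mu)$.
\State $\hat y=\mathrm{REG}(-F_{u,w,\nu}(\hat z,\cdot),\Y,\{0\},\ell)$. Record the score $F_{u,w,\nu}(\hat z,\hat y)$.
\EndFor
\State \textbf{Output:} the $x$-component $x_{\rm out}$ of a point $\hat z$ with the least score.
\Statex
\State \textbf{Procedure} $\mathrm{REG}(F,\Z,\Y,\mu)$:
\State Set $G=(\nabla_zF,-\nabla_yF)$, $M=\lceil12\ell/\mu\rceil$, $K=\lceil D\sqrt{\mu/\eps}\rceil$. Pick $z_0=v_0\in\Z$, $y_0\in\Y$.
\For{$k=0,\dots,K-1$}
\State Set $\theta_k=1$ if $k=0$, and $\theta_k=2/(k+3)$ otherwise.
\State $\mathcal C=((1-\theta_k)z_k+\theta_k\Z)\times\Y$, \ $\omega_0=((1-\theta_k)z_k+\theta_kv_k,\,y_k)$.
\For{$t=0,\dots,M-1$}
\State $\tilde\omega_t=\mathcal P_{\mathcal C}(\omega_t-G(\omega_t)/\ell)$, \
$\omega_{t+1}=\mathcal P_{\mathcal C}(\omega_t-G(\tilde\omega_t)/\ell)$.
\EndFor
\State $(z_{k+1},y_{k+1})=M^{-1}\sum_{t<M}\tilde\omega_t$.
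\State Define $v_{k+1}\in\Z$ by writing the $z$-part of $\omega_M$ as $(1-\theta_k)z_k+\theta_kv_{k+1}$.
\EndFor
\State \textbf{Return} $z_K$.
\end{algorithmic}
\end{algorithm}

\section{Complexity Analysis}\label{sec:upper}
We begin with the problem class and the oracle model.

\begin{assumption}\label{ass}
Let $L\ge1$, $\sigma\in[0,1]$, and let $r,s,q\ge0$ be integers with $s+q=p$.
\begin{enumerate}[label=(A\arabic*)]
\item $\X$ and $\Y$ are nonempty, compact and convex, and their points have norm at most $L$.
\item Each of $f,c_1,\dots,c_p$ is $C^1$ near $\X\times\Y$. On $\X\times\Y$, its absolute value, its gradient norm and the Lipschitz constant of its gradient are at most $L$. On $\Y$, $f(x,\cdot)$ is $\sigma$-strongly concave and each $c_i(x,\cdot)$ is convex.
\item For each $(x,y)\in\X\times\Y$, some $d$ in the polar cone of $N_\Y(y)$ satisfies $\|d\|\le1$ and $\langle\nabla_yc_i(x,y),d\rangle\le-1/L$ for all $i$ with $c_i(x,y)>0$.
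\item The constraints $c_1,\dots,c_s$ are separable. There is $P\in\R^{r\times n}$ with $\|P\|\le1$ such that $f(\cdot,y)+\frac L2\|P\cdot\|^2$ and all $-c_i(\cdot,y)+\frac L2\|P\cdot\|^2$ are convex on $\X$ for every $y\in\Y$.
\end{enumerate}
\end{assumption}

Condition (A3) is the extended Mangasarian--Fromovitz condition used in \cite{ALDER}. Given (A2), condition (A4) always holds with $s=0$ and $P=I_n$. Every problem treated in \cite{ALDER} is therefore covered. The bounds in (A2) apply to each constraint separately, which matters when $p$ grows.

\begin{definition}[Global complexity]
An oracle call at $(x,y)\in\X\times\Y$ returns the values and gradients of $f,c_1,\dots,c_p$. An algorithm knows $\X,\Y,P$ and $(L,\sigma,r,s,q)$, and may be randomized. Let $\mathcal N(\eps)$ be the least number of calls with which some algorithm returns an $\eps$-solution with probability at least $2/3$ on every instance of Assumption~\ref{ass}, in all dimensions $n,m$.
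\end{definition}

\subsection{Auxiliary Results and Global Guarantee}
The first lemma confines the multipliers to an $\ell_1$-ball whose radius does not depend on $p$.

\begin{lemma}\label{lem:dual}
Under Assumption~\ref{ass}, the inner problem is feasible for each $x\in\X$, and
\[
\Phi(x)=\min_{\lambda\ge0,\ \|\lambda\|_1\le\Lambda}\ \max_{y\in\Y}\ \{f(x,y)-\langle\lambda,c(x,y)\rangle\}.
\]
\end{lemma}
\begin{proof}
Let $y$ maximize $f(x,\cdot)-\Lambda\max_i[c_i(x,\cdot)]_+$ over $\Y$. Suppose $y$ is infeasible. Optimality gives convex weights $\theta_i$ on violated constraints with $\nabla_yf-\Lambda\sum_i\theta_i\nabla_yc_i\in N_\Y(y)$. The inner product with $d$ from (A3) gives $-L+\Lambda/L\le0$, contradicting $\Lambda=2L^2$. Hence $y$ is feasible and the penalized maximum equals $\Phi(x)$. The penalty is the maximum of $\langle\lambda,c\rangle$ over the stated set of $\lambda$, so the minimax theorem completes the proof.
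\end{proof}

In particular, $\Phi$ is continuous. Put $\psi(x,\lambda):=\max_{y\in\Y}\mathcal L(x,y,\lambda)$. Since $0\le f-f_\mu\le L^2\eps/2$, weak duality and Lemma~\ref{lem:dual} give
\begin{equation}\label{sandwich}
\Phi(x)\le\psi(x,\lambda)+L^2\eps/2\quad(x\in\X,\ \lambda\ge0),\qquad \psi(x^*,\lambda^*)\le\Phi^*,
\end{equation}
for some $x^*\in\X$ and $\lambda^*\ge0$ with $\|\lambda^*\|_1\le\Lambda$. Unbiased rounding of a multiplier has only a second-order cost.

\begin{lemma}\label{lem:round}
Let $\tilde\lambda\ge0$ be a finitely supported random vector with mean $\lambda$, and let $\bar y$ maximize $\mathcal L(x,\cdot,\lambda)$ over $\Y$. Put $\Delta:=\sum_i(\tilde\lambda_i-\lambda_i)\nabla_yc_i(x,\bar y)$. Then
\[
\mathbb E\,\psi(x,\tilde\lambda)\le\psi(x,\lambda)+\mathbb E\|\Delta\|^2/(2\mu).
\]
\end{lemma}
\begin{proof}
The function $\mathcal L(x,\cdot,\tilde\lambda)$ is $\mu$-strongly concave, and $\langle\nabla_y\mathcal L(x,\bar y,\lambda),y-\bar y\rangle\le0$ for $y\in\Y$. Hence
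\[
\mathcal L(x,y,\tilde\lambda)\le\mathcal L(x,\bar y,\tilde\lambda)-\langle\Delta,y-\bar y\rangle-\tfrac\mu2\|y-\bar y\|^2
\le\mathcal L(x,\bar y,\tilde\lambda)+\|\Delta\|^2/(2\mu).
\]
Maximize over $y$ and take expectations, using that $\mathcal L$ is affine in the multiplier.
\end{proof}

In the rest of this subsection, $C$ denotes constants that depend only on $(L,r,p)$ for choice (I), and only on $(L,r)$ for choice (II).

\begin{lemma}\label{lem:cover}
Each surrogate \eqref{F} is convex in $z$ and $\mu$-strongly concave in $y$, and has a $C$-Lipschitz gradient. Let $\Psi_{u,w,\nu}(z):=\max_{y\in\Y}F_{u,w,\nu}(z,y)$. Then $\Phi(x)\le\Psi_{u,w,\nu}(x,\lambda)+C\eps$ on $\Z$ for every grid triple. For at least one grid triple, $\min_\Z\Psi_{u,w,\nu}\le\Phi^*+C\eps$.
\end{lemma}
\begin{proof}
By (A4), the functions $f+Q_u$, $Q_u-a_i$ and $Q_u-c_i$ are convex in $x$. The function $\Pi_w$ is jointly convex, is nondecreasing in $\alpha$, and has a Lipschitz gradient. Together with (A1), (A2) and the bound $\|\nu\|_1\le C$, this proves the first assertion.

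For $\lambda\ge0$ we have $\lambda t-\lambda^2\le\frac14[t]_+^2\le\frac14t^2$. Taking $t=\alpha+\lambda+w$ gives
\[
0\le\Pi_w(\alpha,\lambda)-\lambda\alpha\le\tfrac14(\lambda-\alpha-w)^2 .
\]
Therefore $\Psi_{u,w,\nu}(x,\lambda)=\psi(x,(\lambda,\nu))+e$, where
\begin{equation}\label{err}
0\le e\le(1+\|\lambda\|_1+\|\nu\|_1)Q_u(x)+\tfrac14\sum_{i\le s}\bigl(\lambda_i-Q_u(x)+a_i(x)-w_i\bigr)^2 .
\end{equation}
The second assertion now follows from \eqref{sandwich}.

For the last assertion, take $x=x^*$ and $\lambda_i=\lambda_i^*$ for $i\le s$. Rounding $Px^*$ toward zero gives $u\in\mathcal U$ with $Q_u(x^*)\le rL\eps/2$. Rounding $\lambda_i^*-Q_u(x^*)+a_i(x^*)\in[-W,W]$ toward zero then gives $w\in\mathcal W$ such that $e\le C\eps$ for every $\nu\in\mathcal V$.

We choose $\nu\in\mathcal V$ at random with $\mathbb E\nu_i=\lambda_i^*$ for $i>s$. In case (I), round the coordinates independently to neighboring grid points. Then $\mathbb E\|\Delta\|^2\le qL^2/\kappa$. In case (II), average $k$ independent vectors, each equal to $\Lambda$ times the $i$th unit vector with probability $\lambda_i^*/\Lambda$, and to $0$ with the remaining probability. Then $\mathbb E\|\Delta\|^2\le\Lambda^2L^2/\kappa$. Since $1/(\mu\kappa)=\eps$, Lemma~\ref{lem:round} and \eqref{sandwich} give an outcome $\nu$ with $\psi(x^*,(\lambda,\nu))\le\Phi^*+C\eps$.
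\end{proof}

The next lemma analyzes the inner solver.

\begin{lemma}\label{lem:reg}
Let $F$ be convex in $z$ and $\mu$-strongly concave in $y$, with an $\ell$-Lipschitz gradient, on compact convex sets $\Z,\Y$ of diameter at most $D$. Here $\mu\in(0,\ell]$ is arbitrary. Put $\Psi=\max_{y\in\Y}F(\cdot,y)$. Then $\mathrm{REG}$ uses $2MK$ gradients and returns $z_K$ with $\Psi(z_K)\le\min_\Z\Psi+\eps$.
\end{lemma}
\begin{proof}
For $\omega\in\mathcal C$, the extragradient step satisfies the standard inequality \cite{Nem}
\[
\langle G(\tilde\omega_t),\tilde\omega_t-\omega\rangle\le\tfrac\ell2\bigl(\|\omega-\omega_t\|^2-\|\omega-\omega_{t+1}\|^2\bigr).
\]
Indeed, the two projection inequalities bound the left side minus the right side by
\[
\langle G(\tilde\omega_t)-G(\omega_t),\tilde\omega_t-\omega_{t+1}\rangle-\tfrac\ell2\bigl(\|\tilde\omega_t-\omega_t\|^2+\|\tilde\omega_t-\omega_{t+1}\|^2\bigr)\le0 .
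\]
Put $\gamma:=\ell/M\le\mu/12$. Averaging over $t$ and using convexity and strong concavity gives, for $\omega=(z,y)\in\mathcal C$,
\[
F(z_{k+1},y)-F(z,y_{k+1})+\tfrac\mu2\|y-y_{k+1}\|^2\le\tfrac\gamma2\bigl(\|\omega-\omega_0\|^2-\|\omega-\omega_M\|^2\bigr).
\]
Let $z^*$ minimize $\Psi$, let $y_k^*$ maximize $F(z_k,\cdot)$, and put $\delta_k=\Psi(z_k)-\Psi(z^*)$ and $d_k=\|z^*-v_k\|^2$. Take $z=(1-\theta_k)z_k+\theta_kz^*$ and $y=y_{k+1}^*$. Since $F(z_k,y_{k+1})\le\Psi(z_k)-\frac\mu2\|y_{k+1}-y_k^*\|^2$, we obtain
\begin{align*}
\delta_{k+1}+\tfrac\mu2\|y_{k+1}^*-y_{k+1}\|^2
\le{}&(1-\theta_k)\bigl(\delta_k-\tfrac\mu2\|y_{k+1}-y_k^*\|^2\bigr)\\
&+\tfrac{\gamma\theta_k^2}{2}(d_k-d_{k+1})+\tfrac\gamma2\|y_{k+1}^*-y_k\|^2 .
\end{align*}
Let $V_k:=\delta_k+\frac\mu4\|y_k^*-y_k\|^2$. The case $k=0$ gives $V_1\le\gamma D^2$. For $k\ge1$ we have $\theta_k\le1/2$ and
\[
\tfrac\gamma2\|y_{k+1}^*-y_k\|^2\le\tfrac\mu8\bigl(\|y_{k+1}^*-y_{k+1}\|^2+\|y_{k+1}-y_k^*\|^2+\|y_k^*-y_k\|^2\bigr).
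\]
Thus $V_{k+1}\le(1-\theta_k)V_k+\frac{\gamma\theta_k^2}{2}(d_k-d_{k+1})$, and hence
\[
(k+3)^2V_{k+1}\le(k+2)^2V_k+2\gamma(d_k-d_{k+1}).
\]
Summation gives $V_K\le11\gamma D^2/(K+2)^2\le\eps$.
\end{proof}

\begin{theorem}[Global guarantee]\label{thm:guarantee}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} makes at most $C|\mathcal U||\mathcal W||\mathcal V|\sqrt\kappa$ oracle calls and projections, and $\Phi(x_{\rm out})\le\Phi^*+C\eps$.
\end{theorem}
\begin{proof}
We may take $\ell,D\le C$. Oracle calls at $(x,y)$ and $(x,y^\circ)$ give the value and gradient of a surrogate. Since $\eps\le\mu\le1$, the first call of REG costs at most $C\mu^{-1}\sqrt{\mu/\eps}=C\sqrt\kappa$, and the second costs at most $C\eps^{-1/2}\le C\sqrt\kappa$.

Lemma~\ref{lem:reg} applies to both calls, because strong concavity is vacuous on $\{0\}$. Each score thus lies between $\Psi_{u,w,\nu}(\hat z)-\eps$ and $\min_\Z\Psi_{u,w,\nu}+\eps$. By Lemma~\ref{lem:cover}, the least score lies between $\Phi(x_{\rm out})-C\eps$ and $\Phi^*+C\eps$.
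\end{proof}

\subsection{Complexity for Few and for Many Constraints}
Running MERGE with $\eps/C$ in place of $\eps$ yields an $\eps$-solution and multiplies $\kappa$ by at most $C^2$. It remains to count grid points.

\begin{theorem}[Few constraints]\label{thm:few}
Under Assumption~\ref{ass}, MERGE with choice (I) finds an $\eps$-solution in $\mathcal O(\eps^{-(r+s)/2}\kappa^{(q+1)/2})$ oracle calls. The constant depends only on $(L,r,p)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:guarantee} with $|\mathcal U||\mathcal W|=\mathcal O(\eps^{-(r+s)/2})$ and $|\mathcal V|=\mathcal O(\kappa^{q/2})$.
\end{proof}

For example, the synthetic test problem of \cite{Cao,ALDER} has a spurious KKT point. It is strongly concave with $r=2$, $s=1$ and $q=0$, so MERGE solves it globally in $\mathcal O(\eps^{-2})$ calls.

\begin{theorem}[Many constraints]\label{thm:many}
Under Assumption~\ref{ass} with $p\ge2\kappa$, MERGE with choice (II) finds an $\eps$-solution using at most $(p/\kappa)^{C\kappa}$ oracle calls and projections, where $C$ depends only on $(L,r)$.
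\end{theorem}
\begin{proof}
After rescaling $\eps$, we have $\kappa\le k=\mathcal O(\kappa)$ and $|\mathcal V|=\binom{p+k}{k}\le(3(1+p/k))^k$. The other factors in Theorem~\ref{thm:guarantee} are $\mathcal O(\kappa^{(r+1)/2})$, since $\eps^{-1}\le\kappa$. As $p/\kappa\ge2$, the product is $(p/\kappa)^{\mathcal O(\kappa)}$.
\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}
We first show that if a value function has many separated minimizers, then a convex--concave term can be added that makes each of them cost $\sqrt\kappa$ calls to examine. We then use coupled constraints to create the minimizers.

\subsection{A Switchable Convex--Concave Chain}

\begin{lemma}\label{lem:hide}
Let $(f_0,c,\X_0,\Y_0)$ satisfy Assumption~\ref{ass} with parameters $(L_0,\sigma,r,s,q)$ and have value function $\Phi_0\ge0$. Let $(g_j)_{j\in J}$ be a finite nonempty family of affine functions with $\|\nabla g_j\|\le L_0$, such that:
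\begin{enumerate}[label=(G\arabic*)]
\item at each point of $\X_0$, every $g_j$ is at most $1$, and at most one is positive;
\item for each $j$, some $x^j\in\X_0$ has $g_j(x^j)=1$ and $\Phi_0(x^j)=0$;
\item $\Phi_0(x)\ge4\eps$ whenever $\max_jg_j(x)<1/2$.
\end{enumerate}
Put $N:=\lfloor\sqrt\kappa\rfloor$. Then $\mathcal N(\eps)\ge N|J|/4$ for the parameters $(L,\sigma,r,s,q)$, whenever $L$ exceeds a constant depending only on $L_0$. All hard instances have the same constraints $c$. The number of added variables is polynomial in $N|J|$.
\end{lemma}

\begin{proof}
Put $\rho:=\sqrt{\eps/\mu}$, so that $1/(2N)\le\rho\le1$ and $\eps N\le\rho$. Let $\tau:=\tau_0/N^2$, where $\tau_0\in(0,1/4]$ depends only on $L_0$ and is fixed in Step 2. Let $B$ be the least prime with $B\ge100N^2|J|/(\rho\tau)$. In this proof, $C$ and $C_1$ are absolute constants.

\emph{Step 1: the domain.}
For a word $\pi\in\mathbb F_B^N$ and $1\le i\le N$, let $U_i(\pi)\in\{0,1\}^{\mathbb F_B\times\mathbb F_B}$ be the indicator of the graph of the polynomial $\pi_1+\pi_2t+\dots+\pi_it^{i-1}$. Define
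\[
\mathcal F:=\operatorname{conv}\{(U_1(\pi),\dots,U_N(\pi)):\pi\in\mathbb F_B^N\}\subset\R^{NB^2},\qquad
o_i^\pi(X):=\langle U_i(\pi),X_i\rangle/B .
\]
For each $X\in\mathcal F$, fix one representation as a convex combination of words. Let $W_i^\pi(X)$ be the total weight of the words that begin with $\pi_1,\dots,\pi_i$. It is nonincreasing in $i$. Distinct polynomials of degree less than $N$ agree at fewer than $N$ points, so
\begin{equation}\label{overlap}
W_i^\pi(X)\le o_i^\pi(X)\le W_i^\pi(X)+N/B .
\end{equation}
The new variables are $x=(x_0,x')$ and $y=(y_0,y')$, where $x_0\in\X_0$, $y_0\in\Y_0$ and
\[
x'=X/\sqrt{NB},\qquad y'=\rho Y/\sqrt{NB},\qquad X,Y\in\mathcal F .
\]
Then $\|x'\|\le1$ and $\|y'\|\le\rho$.

\emph{Step 2: the objective.}
The hidden data are an index $j^*\in J$ and a word $\pi^j$ for each $j\in J$. For a given $j$, which we suppress in the notation, put
\begin{gather*}
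\xi_i:=o_i^{\pi^j}(X)\quad(1\le i\le N),\\
\zeta_0:=1+N^2/B,\qquad \zeta_i:=o_i^{\pi^j}(Y)+(N-i)N/B\quad(1\le i<N),\qquad \zeta_N:=0 .
\end{gather*}
By \eqref{overlap}, $\xi_i\ge0$ and $2\ge\zeta_0\ge\zeta_1\ge\dots\ge\zeta_N=0$.

Let $\phi(t):=[8t]_+^4$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define
\[
T_{j,i}:=(\zeta_{i-1}-\zeta_i)\bigl(\phi(g_j)-\phi(g_j-\xi_i)\bigr),\qquad
E_{j,i}:=\chi\Bigl(\frac{\xi_i}{\rho\tau}\Bigr)\chi\Bigl(\frac{\zeta_{i-1}}{\tau}\Bigr)T_{j,i},
\]
where $g_j=g_j(x_0)$. With $n_{j^*}:=N$ and $n_j:=N-1$ for $j\ne j^*$, set
\[
H_j^0:=\zeta_0\phi(g_j)-\sum_{i\le n_j}T_{j,i},\qquad H_j:=H_j^0+\sum_{i\le n_j}E_{j,i}.
\]
Telescoping gives
\begin{equation}\label{H0}
H_j^0=\sum_{i<N}(\zeta_{i-1}-\zeta_i)\phi(g_j-\xi_i)+\zeta_{N-1}\,\phi\bigl(g_j-\mathbf 1_{\{j=j^*\}}\xi_N\bigr).
\end{equation}
Thus $H_j^0$ is nonnegative, convex in $x$ and affine in $y$. Where $g_j\le0$, the functions $\phi(g_j)$, $T_{j,i}$ and $E_{j,i}$ vanish together with their first two derivatives. By (G1), at most one $j$ contributes at each point of the domain.

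The terms $E_{j,i}$ will conceal the unexplored part of a word, but they disturb the convex--concave structure. To quantify this, put $(a,b,b')=(\xi_i/(\rho\tau),\zeta_{i-1}/\tau,\zeta_i/\tau)$. Then $E_{j,i}=\rho\tau^2e(g_j,a,b,b')$, where
\[
e(g,a,b,b')=\chi(a)\chi(b)(b-b')\,a\int_0^1\phi'(g-t\rho\tau a)\,dt .
\]
On $\{g\le1,\ a\ge0,\ 0\le b'\le b\}$, the value, gradient and Hessian of $e$ have norm at most $C_1$. They vanish unless $a,b,b'\le2$.

We compensate with a term that does not depend on the hidden data. Let $\vartheta(a):=(1+a)\log(1+a)-a$ and $S_t(X):=B^{-1}\sum_v\vartheta(X_v/t)$, where $v$ runs over all $NB^2$ entries. Put
\[
R:=6C_1\rho\tau^2\bigl(NL_0^2\|x_0\|^2+S_{\rho\tau}(X)-S_\tau(Y)\bigr).
\]
The entries of $X$ lie in $[0,1]$ and sum to $NB$, and $0\le\vartheta(a)\le a\log(1+a)$ for $a\ge0$. Hence $0\le S_t\le(N/t)\log(1+1/t)$ on $\mathcal F$. We can therefore fix $\tau_0$, depending only on $L_0$, so that
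\begin{equation}\label{small}
|R|+\sum_{j,i}|E_{j,i}|\le CN\tau\bigl(L_0^4+\log(1+2N/\tau)\bigr)\le1 .
\end{equation}
The hard instance has the constraints $c(x_0,y_0)\le0$ and the objective
\begin{equation}\label{hard}
f(x,y):=f_0(x_0,y_0)+\eps\Bigl(R+\sum_{j\in J}H_j\Bigr)-\frac\mu2\|y'\|^2 .
\end{equation}

\emph{Step 3: the instance satisfies Assumption~\ref{ass}.}
Write $\dot X,\dot\xi_i$, and so on, for derivatives along a direction $(\dot x,\dot y)$, and $\mathrm D^2$ for the second derivative along it. Since $\vartheta''(a)=1/(1+a)$,
\[
t^2\,\mathrm D^2S_t(X)=\frac1B\sum_v\frac{\dot X_v^2}{1+X_v/t}.
\]
Apply Cauchy--Schwarz to the $B$ entries in the support of each $U_i(\pi)$. For every word $\pi$ this gives
\begin{equation}\label{entropy}
\sum_{i=1}^N\frac{(\dot o_i^\pi)^2}{1+o_i^\pi/t}\le t^2\,\mathrm D^2S_t(X)\le\frac{\|\dot X\|^2}{B},
\qquad \sum_{i=1}^N(\dot o_i^\pi)^2\le\frac{\|\dot X\|^2}{B}.
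\end{equation}
The bound on $e$ gives
\begin{equation}\label{Ehess}
|\mathrm D^2E_{j,i}|\le C_1\bigl(\rho\tau^2\dot g_j^2+\rho^{-1}\dot\xi_i^2+\rho\dot\zeta_{i-1}^2+\rho\dot\zeta_i^2\bigr).
\end{equation}
The left side vanishes unless $\xi_i\le2\rho\tau$ and $\zeta_i\le\zeta_{i-1}\le2\tau$. For these indices, the corresponding denominators in \eqref{entropy} are at most $3$. Each $\xi_i$ occurs in one term, each $\zeta_i$ occurs in at most two, and $\dot\zeta_0=\dot\zeta_N=0$. The coefficient $6C_1$ therefore makes $R+\sum_j\sum_{i\le n_j}E_{j,i}$ convex in $x$ and concave in $y$. By \eqref{H0}, the same holds for $R+\sum_jH_j$. Hence $f$ is $\sigma$-strongly concave in $y$, and (A3) and (A4) are inherited from the base instance.

It remains to check the bounds in (A2). The function $T_{j,i}$ has bounded second derivatives in $(g_j,\xi_i,\zeta_{i-1},\zeta_i)$ and is affine in the last two arguments. Young's inequality gives
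\[
|\mathrm D^2T_{j,i}|\le C\bigl(\rho^{-1}(\dot g_j^2+\dot\xi_i^2)+\rho(\dot\zeta_{i-1}^2+\dot\zeta_i^2)\bigr).
\]
We have $\|\dot X\|^2/B=N\|\dot x'\|^2$ and $\|\dot Y\|^2/B=N\|\dot y'\|^2/\rho^2$. With \eqref{entropy} and \eqref{Ehess}, it follows that
\[
\eps|\mathrm D^2R|+\eps\Bigl|\mathrm D^2\sum_jH_j\Bigr|\le C\,\frac{\eps N}{\rho}\bigl(L_0^2\|\dot x_0\|^2+\|\dot x'\|^2+\|\dot y'\|^2\bigr).
\]
The first derivatives of $T_{j,i}$ and $E_{j,i}$ in their four arguments are also bounded, so $\eps\|\nabla\sum_jH_j\|\le CL_0\eps N/\rho$. The gradient of $R$ vanishes at the origin, and its Hessian bound holds on the segment from the origin to any point of the domain. The values are bounded by \eqref{H0} and \eqref{small}. Since $\eps N\le\rho$, all constants depend only on $L_0$.

\emph{Step 4: an $\eps$-solution must find the word $\pi^{j^*}$.}
By \eqref{small} and $\frac\mu2\|y'\|^2\le\eps/2$,
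\[
-\tfrac32\eps\le\Phi(x)-\Phi_0(x_0)-\eps\max_{Y\in\mathcal F}\sum_jH_j^0\le\eps .
\]
Take $x_0=x^{j^*}$ and let $X$ be the vertex of $\pi^{j^*}$. Then every $H_j^0$ vanishes, so $\Phi^*\le\eps$.

Now let $x$ satisfy $o_N^{\pi^{j^*}}(X)\le1/4$. If all $g_j<1/2$, then (G3) gives $\Phi(x)\ge\frac52\eps$. If some $g_j\ge1/2$, let $Y$ be the vertex of $\pi^j$. Then $\zeta_{N-1}\ge1$, and \eqref{H0} gives $H_j^0\ge\phi(1/4)=16$. In both cases $\Phi(x)>\Phi^*+\eps$. By \eqref{overlap}, every $\eps$-solution therefore has
\begin{equation}\label{found}
W_N^{\pi^{j^*}}(X)>1/8 .
\end{equation}

\emph{Step 5: the information bound.}
Consider an algorithm with at most $N|J|/4$ calls, and fix its random seed. Draw $j^*$ and all symbols $\pi_i^j$ independently and uniformly. A query \emph{visits} $j$ if $g_j>0$ there.

We run the algorithm against a simulated oracle. At the $k$th visit to $j$, this oracle replaces $\sum_{j'}H_{j'}$ in \eqref{hard} by
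\[
\zeta_0\phi(g_j)-\sum_{i\le\min\{k,N-1\}}(T_{j,i}-E_{j,i}).
\]
At a query that visits no index, it replaces the sum by zero. The $k$th visit thus reads at most one new symbol, namely $\pi_k^j$ if $k<N$. The simulated run is independent of $j^*$ and of all last symbols $\pi_N^j$. Consider three events in this run.
\begin{enumerate}[label=(\alph*)]
\item For some $j$ and $k<N$, the $k$th visit to $j$ has $W_k^{\pi^j}(X)>\rho\tau/2$ or $W_k^{\pi^j}(Y)>\rho\tau/2$. When the query is made, $\pi_k^j$ is still uniform, and at most $4/(\rho\tau)$ of its values have this effect. A union bound over the queries gives probability at most $N|J|/(\rho\tau B)\le1/100$.
\item The index $j^*$ is visited at least $N$ times. At most $|J|/4$ indices are visited that often, so the probability is at most $1/4$.
\item The output satisfies \eqref{found}. Given all other hidden data, at most $8$ values of $\pi_N^{j^*}$ allow this. The probability is at most $8/B\le1/50$.
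\end{enumerate}
Suppose (a) fails, and consider the $k$th visit to $j$ with $k<N$. By \eqref{overlap} and $N^2/B\le\rho\tau/2$, we have $\xi_i\le\rho\tau$ and $\zeta_{i-1}\le\tau$ for all $i>k$. For these $i$, the function $T_{j,i}-E_{j,i}$ and its gradient vanish, so the simulated answer is exact. Visits to $j\ne j^*$ with $k\ge N$ are also answered exactly.

Outside (a) and (b), the real and simulated runs therefore coincide. Outside all three events, the algorithm fails by Step 4. Its success probability is below $1/2$ for every seed. Averaging over the seed gives a fixed instance on which the success probability is below $1/2$.
\end{proof}

\subsection{Optimality for Few and for Many Constraints}

\begin{theorem}[Few constraints]\label{thm:lowfew}
For all $r,s,q\ge0$ there are $L_1,\eps_1,c_1>0$, depending only on $r+s+q$, such that
\[
\mathcal N(\eps)\ge c_1\,\eps^{-(r+s)/2}\kappa^{(q+1)/2}
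\]
for all $L\ge L_1$, $\sigma\in[0,1]$ and $\eps\le\eps_1$. The hard instances have $s$ linear and $q$ bilinear constraints and satisfy a uniform Slater condition. With Theorem~\ref{thm:few}, this proves \eqref{main}.
\end{theorem}
\begin{proof}
Let $d=r+s+q$. If $d=0$, apply Lemma~\ref{lem:hide} to a one-point base instance with a single function $g\equiv1$. Otherwise put $\eta:=2048d\eps$, assume $\eta\le1$, and let $\bar\mu:=\max\{\sigma,\eta\}$.

The base instance is a sum of $d$ blocks in disjoint variables. The outer variable of a block of size $K$ is $(z,\alpha,\beta)$, where $z$ lies in the unit simplex of $\R^K$, $\alpha=\sum_kz_kk/K$ and $\beta=\sum_kz_k(k/K)^2$. There are three types of block.
\begin{enumerate}[label=(\roman*)]
\item There are $r$ blocks with $K=\lfloor\eta^{-1/2}\rfloor$, objective $\beta-\alpha^2$ and no inner variable. The matrix $P$ selects their coordinates $\alpha$.
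\item There are $s$ blocks with $K=\lfloor\eta^{-1/2}\rfloor$, inner variable $t\in[0,2]$, objective $\beta-t^2$ and constraint $\alpha-t\le0$.
\item There are $q$ blocks with $K=\lfloor(\bar\mu\eta)^{-1/2}\rfloor$ and inner variables $t\in[0,2]$ and $v\in\R^K$, $\|v\|\le1$. The objective and constraint are
\[
\sum_k\frac kKz_kv_k-t-\frac{\bar\mu}{2}(\|v\|^2+t^2),\qquad \langle z,v\rangle-t\le0 .
\]
\end{enumerate}
The choice $t=2$ gives Slater margin $1$. A violated constraint has $t<1$, so increasing the variables $t$ of the violated constraints verifies (A3) with constant $\sqrt d$. Hence Assumption~\ref{ass} holds with $L_0$ depending only on $d$.

We claim that the value of each block is zero when $z$ is a vertex, and is always at least
\begin{equation}\label{well}
\frac{\eta}{32}\bigl(1-\max_kz_k\bigr)^2 .
\end{equation}
For $\lambda\in\R$, let $k_0/K$ be the nearest of the points $1/K,\dots,1$. The triangle inequality gives
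\begin{equation}\label{near}
|k/K-\lambda|\ge|k-k_0|/(2K).
\end{equation}
Blocks (i) and (ii) have value $\beta-\alpha^2=\sum_kz_k(k/K-\alpha)^2$. This vanishes at vertices, and by \eqref{near} it is at least $(1-\max_kz_k)/(4K^2)$. The claim follows for these blocks.

In block (iii), the point $(v,t)=0$ is feasible, so the value is nonnegative. At the $k$th vertex we have $t\ge[v_k]_+$, so the value is zero. For general $z$, choose $\lambda$ so that the vector $\hat v$ with entries $z_k(k/K-\lambda)$ is orthogonal to $z$. Then $\sum_k(k/K)z_k\hat v_k=\|\hat v\|^2$. By \eqref{near} and Cauchy--Schwarz,
\[
1-z_{k_0}\le2K\sum_{k\ne k_0}\frac{|\hat v_k|}{|k-k_0|}\le4K\|\hat v\| .
\]
Thus $\|\hat v\|\ge\Gamma:=(1-\max_kz_k)/(4K)$. Also $\Gamma\le\bar\mu$, because $\bar\mu K\ge1/2$. If $\Gamma>0$, the point $v=(\Gamma/\bar\mu)\hat v/\|\hat v\|$, $t=0$ is feasible. Its objective value is at least $\Gamma^2/(2\bar\mu)$, which proves \eqref{well}.

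Let $J$ consist of all choices $j=(j_1,\dots,j_d)$ of one vertex in each block, and put
\[
g_j:=1-2\sum_{l=1}^d\bigl(1-z^l_{j_l}\bigr).
\]
Distinct $j$ and $j'$ differ in some block, so $g_j+g_{j'}\le0$. This gives (G1), and the vertices give (G2). If all $g_j<1/2$, then $\sum_l(1-\max_kz_k^l)>1/4$. By \eqref{well}, $\Phi_0\ge\eta/(512d)=4\eps$, which is (G3).

Since $\bar\mu\le2048d\mu$, we have $|J|=\Omega(\eps^{-(r+s)/2}\kappa^{q/2})$. Lemma~\ref{lem:hide} supplies the remaining factor $\sqrt\kappa$.
\end{proof}

\begin{theorem}[Many constraints]\label{thm:lowmany}
There are absolute constants $L_2,c_2>0$ such that
\[
\mathcal N(\eps)\ge(p/\kappa)^{c_2\kappa}
\]
for all $L\ge L_2$, $\sigma\in[0,1]$, $\eps\le1/128$ and $p\ge2\kappa$. The hard instances have a convex--concave objective and linear constraints, so the bound holds for every $r$ and every split $p=s+q$.
\end{theorem}
\begin{proof}
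Put $\eta:=128\eps$, $\bar\mu:=\max\{\sigma,\eta\}$, $k:=\lfloor1/(\bar\mu\eta)\rfloor$ and $b:=\lfloor p/k\rfloor$. Then $2^{-15}\kappa\le k\le\kappa/128$ and $b\ge64p/\kappa$.

Choose greedily a set $J\subseteq\{1,\dots,b\}^k$ in which any two words differ in at least $k/2$ places. Each choice excludes at most $2^kb^{k/2}$ words, so
\[
|J|\ge(b/4)^{k/2}\ge4(p/\kappa)^{k/2}.
\]
Let $x^j\in\R^{k\times b}$ have entries $k^{-1/2}$ at the positions $(l,j_l)$ and zeros elsewhere, and let $\X_0:=\operatorname{conv}\{x^j:j\in J\}$. The inner variables are $v\in[0,\eta]^k$ and $t\in[0,2]$. Define
\[
f_0:=\frac{\bar\mu}{2}\bigl(k\eta^2-\|v\|^2-t^2\bigr)-t,\qquad
c_{l,i}:=\eta\sqrt k\,x_{l,i}-v_l-t .
\]
Repeat constraints, if necessary, to obtain $p$ of them. We have $\eta\sqrt k\le1$. If a constraint is violated, then $t<1$, and increasing $t$ decreases all constraints at unit rate. Hence Assumption~\ref{ass} holds with an absolute constant $L_0$ and $P=0$.

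Let $\bar v_l:=\eta\sqrt k\max_ix_{l,i}\in[0,\eta]$. A feasible point has $v_l\ge\bar v_l-t$, and so $v_l^2\ge\bar v_l^2-2\eta t$. Since $\bar\mu\eta k\le1$, the point $(\bar v,0)$ is optimal. Since also $\bar\mu\eta k\ge1/2$,
\[
\Phi_0(x)=\frac{\bar\mu\eta^2k}{2}\Bigl(1-\sum_l\max_ix_{l,i}^2\Bigr)\ge\frac\eta4\bigl(1-\|x\|^2\bigr)\ge\frac\eta4\Bigl(1-\max_{j\in J}\langle x,x^j\rangle\Bigr)\ge0,
\]
and $\Phi_0(x^j)=0$.

Put $g_j(x):=4\langle x,x^j\rangle-3$. For $j\ne j'$, the distance between the words gives $\langle x,x^j+x^{j'}\rangle\le3/2$, so $g_j+g_{j'}\le0$. Thus (G1) and (G2) hold. If all $g_j<1/2$, then $\Phi_0\ge\eta/32=4\eps$, which is (G3). Lemma~\ref{lem:hide} gives $\mathcal N(\eps)\ge|J|/4\ge(p/\kappa)^{k/2}$.
\end{proof}

\section{Conclusions}\label{sec:conc}
We determined the first-order complexity of solving \eqref{P} globally. In the concave setting, the cost $\eps^{-1}$ of a saddle-point problem is multiplied by $\eps^{-1/2}$ for each nonconvex direction, by $\eps^{-1/2}$ for each separable coupled constraint, and by $\eps^{-1}$ for each nonseparable one. Under strong concavity, all four quantities equal $\eps^{-1/2}$. For $p\ge2\kappa$ and fixed $r$, the logarithm of the complexity is $\Theta(\kappa\log(p/\kappa))$.

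These are worst-case results in unrestricted dimension, and the constants in \eqref{main} depend on $r$ and $p$. We have not determined the sharp complexity when $p$ grows with $1/\eps$ but stays well below $\kappa$.

\begin{thebibliography}{99}\small
\bibitem{Barman} S.~Barman, Approximating Nash equilibria and dense bipartite subgraphs via an approximate version of Carath\'eodory's theorem, \emph{STOC}, 2015.
\bibitem{BS} D.~Bertsimas and M.~Sim, Robust discrete optimization and network flows, \emph{Math. Program.} 98 (2003).
\bibitem{BdK} I.~M. Bomze and E.~de Klerk, Solving standard quadratic optimization problems via linear, semidefinite and copositive programming, \emph{J. Global Optim.} 24 (2002).
\bibitem{Cao} Q.~Cao, S.~Zeng, J.~Zhang, and Y.~Zhou, A single-loop penalty-based algorithm for stochastic minimax optimization with nonlinear coupled constraints, arXiv:2605.01246.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, Lower bounds for finding stationary points I, \emph{Math. Program.} 184 (2020).
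\bibitem{Recapp} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford, RECAPP: Crafting a more efficient catalyst for convex optimization, \emph{ICML}, 2022.
\bibitem{Dai} Y.-H. Dai, J.~Wang, and L.~Zhang, Optimality conditions and numerical algorithms for a class of linearly constrained minimax optimization problems, \emph{SIAM J. Optim.} 34 (2024).
\bibitem{DeVore} R.~A. DeVore, Deterministic constructions of compressed sensing matrices, \emph{J. Complexity} 23 (2007).
\bibitem{GG} D.~Goktas and A.~Greenwald, Convex-concave min-max Stackelberg games, arXiv:2110.05192.
\bibitem{LanLi} G.~Lan and Y.~Li, A novel catalyst scheme for stochastic minimax optimization, arXiv:2311.02814.
\bibitem{LuMei} Z.~Lu and S.~Mei, A first-order augmented Lagrangian method for constrained minimax optimization, arXiv:2301.02060.
\bibitem{MT} A.~Mitsos and A.~Tsoukalas, Global optimization of generalized semi-infinite programs via restriction of the right hand side, \emph{J. Global Optim.} 61 (2015).
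\bibitem{Nem} A.~Nemirovski, Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems, \emph{SIAM J. Optim.} 15 (2004).
\bibitem{NY} A.~Nemirovski and D.~Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{OX} Y.~Ouyang and Y.~Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021).
\bibitem{Pan} S.~Pan, T.~Zheng, and J.~Li, Optimal deterministic first-order oracle complexity for nonconvex-concave minimax optimization, arXiv:2609.14235.
\bibitem{Pisier} G.~Pisier, Remarques sur un r\'esultat non publi\'e de B.~Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Pod} I.~Podlipnova, I.~Dorofeev, Y.~Dorn, N.~T. Nguyen, I.~Fomin, and A.~Gasnikov, Optimal oracle complexity of saddle-point problems with nonlinear coupling, arXiv:2612.50851.
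\bibitem{THZ} I.~Tsaknakis, M.~Hong, and S.~Zhang, Minimax problems with coupled linear constraints: Computational complexity and duality, \emph{SIAM J. Optim.} 33 (2023); arXiv:2110.11210.
\bibitem{Vav} S.~A. Vavasis, Approximation algorithms for indefinite quadratic programming, \emph{Math. Program.} 57 (1992).
\bibitem{WS} B.~Woodworth and N.~Srebro, Tight complexity bounds for optimizing composite objectives, \emph{NIPS}, 2016.
\bibitem{ALDER} H.~Zhang, M.~Zhang, Z.~Xu, and Y.-H. Dai, ALDER: A single-loop augmented-Lagrangian damped extragradient method for nonconvex--concave minimax problems with nonlinear coupled constraints, arXiv:2611.00691.
\end{thebibliography}

\end{document}
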